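# A Black-Box Reduction for Online Convex Optimization with One Separation Call per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) when the feasible set $\mathcal K\subset\mathbb R^d$ is known only through a separation oracle. Given projections, any unconstrained online learner can be made feasible at essentially no cost. Existing separation-based substitutes inflate the learner's gradients by a factor that grows with the asphericity $\kappa$ of $\mathcal K$. The online ellipsoid algorithm copes with this inflation by committing to one particular learner, and has regret $\tilde O(\sqrt{dT}+d^2)$.

We show that one separation call per round can replace the projection for *every* learner and in *every* norm. Our deterministic reduction never increases Euclidean gradient norms, at most doubles other norms, and adds $O(d\log(\kappa T))$ to the regret in total. It improves the second-order regret bound of the ellipsoid algorithm by a factor of order $d$ in both the additive term and the largest admissible learning rate. For exp-concave losses, the regret drops from $\tilde O(d^2)$ to $O(d\log(\kappa T))$. A Euclidean variant with $O(\log T)$ calls per round preserves the learner's regret on all time intervals at once. An additive cost of order $d\log\kappa$ is unavoidable for ill-conditioned sets.

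## 1 Introduction

Many learning and optimization procedures are analyzed through Online Convex Optimization (OCO), in which a learner repeatedly picks a point of a convex set $\mathcal K$ and is then charged a convex loss. The $O(\sqrt T)$ regret of gradient descent [23] is only the starting point of this theory. Other algorithms exploit non-Euclidean geometry, curvature of the losses, small gradients, or changes in the environment.

These algorithms usually enforce the constraint by projecting onto $\mathcal K$. Cutkosky and Orabona [4, 3] showed that this can be done generically: one projection per round turns any unconstrained learner into a constrained one with essentially the same guarantee. Since projections can be expensive, it is natural to ask whether a weaker oracle can play this role. Linear optimization oracles give $O(T^{3/4})$ regret [11], and this rate is optimal in high dimension [22].

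Separation oracles allow $O(\kappa\sqrt T)$ regret [16, 7], where the *asphericity* $\kappa=R/r$ compares an outer and an inner radius of $\mathcal K$. Mhammedi improved this to $\tilde O(\sqrt{dT}+\kappa d)$ [17] and then, with an online ellipsoid algorithm, to $\tilde O(\sqrt{dT}+d^2)$ [18]. Both improvements rely on properties of the Online Newton Step (ONS) [9]. To our knowledge, all separation-based reductions that accept an arbitrary learner and make $\tilde O(1)$ calls per round lose a factor of $\kappa$.

**Contributions.** We give a reduction whose cost is additive and does not depend on the learner.

- With one separation call per round, it transfers the regret of any learner, in any norm, at an additive cost of $O(d\log(\kappa T))$ (Theorem 4.1).
- It strengthens the main theorem of [18] (Theorem 4.2). The additive term becomes linear in $d$, the learning rate may be a constant instead of $O(1/d)$, and the leading term no longer involves $\kappa$. The time per round is $C_{\rm sep}+O(d^\omega\log T)$.
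- With $O(\log T)$ calls per round, the Euclidean transfer holds on every interval (Theorem 4.3).

A bisection argument shows that the $d\log\kappa$ term is necessary (Proposition 4.1). Table 1 summarizes the comparison.

**Limitations.** Our absolute constants are very large, so the gains are asymptotic. We work in exact real arithmetic. For a general norm, each round solves one proximal problem that involves the norm but not $\mathcal K$; we bound its cost only for inner-product norms. We do not know whether the $d\log T$ part of the additive term is needed in a black-box reduction.

*Table 1: Separation-based methods in the Euclidean norm, with $G=R=1$ and constant exp-concavity. The exp-concave entries for [17, 18] follow from their second-order bounds.*

| Papers | Base learner | Gradient inflation | Convex losses | Exp-concave losses | Calls per round |
|---|---|---|---|---|---|
| [16] | any | $O(\kappa)$ | $O(\kappa\sqrt T)$ | – | $\tilde O(1)$ |
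| [17] | ONS | $O(\kappa)$ | $\tilde O(\sqrt{dT}+\kappa d)$ | $\tilde O(\kappa d)$ | $\tilde O(1)$ |
| [18] | ONS | $O(\kappa d)$ | $\tilde O(\sqrt{dT}+d^2)$ | $\tilde O(d^2)$ | $\tilde O(1)$ |
| **This paper** | any | $1$ | $\sqrt T+O(d\log(\kappa T))$ | $O(d\log(\kappa T))$ | $1$ |

**Related works.** Our surrogate gradient has the form introduced in [4, 3]. Its gauge-based versions appear in [16, 17, 18], and [15] uses the gauge as a regularizer. From [18] we take the idea of playing a default point while an outer approximation of $\mathcal K$ is refined. That a separating hyperplane can act as negative regret was observed in [10].

Our outer approximation follows Vaidya's volumetric cutting-plane method [21], with a regularized determinant as in [14]; see [20] for recent offline results. Barriers for *known* sets have served as online regularizers in [1, 8], and a volumetric one appears in [12]. The interval result uses dyadic restarts [5] and sleeping experts [6]. What is new here is the use of a cutting-plane method as an online learner of normal vectors, coupled to an arbitrary base learner by a proximal step.

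## 2 Preliminaries

Section 2.1 fixes the setting. Section 2.2 describes the cutting-plane subroutine behind our reduction.

### 2.1 Setup and Notation

Let $\mathcal K\subset\mathbb R^d$ be closed and convex, and let $T\ge2$. In round $t$ the algorithm plays $w_t\in\mathcal K$ and observes a subgradient $g_t$ of a convex loss $f_t$ at $w_t$. The losses may be chosen adaptively. The regret is $\mathrm{Reg}_T=\sup_{u\in\mathcal K}\sum_{t\le T}(f_t(w_t)-f_t(u))$. As in [18], one point $c\in\mathcal K$ is given.

**Definition 2.1 (Separation oracle).** A vector $v$ *separates* $y$ from $\mathcal K$ if $\langle v,u\rangle<\langle v,y\rangle$ for all $u\in\mathcal K$. On input $y$, the oracle either reports $y\in\mathcal K$ or returns such a $v$. A call costs $C_{\rm sep}$.

Let $\|\cdot\|$ be any norm, with dual $\|\cdot\|_*$, and let $\mathbb B(x,s)$ denote a Euclidean ball.

**Assumption 2.1.** We have $\|g_t\|_*\le G$ for all $t$, and $\|u-u'\|\le D$ for all $u,u'\in\mathcal K$.

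**Assumption 2.2.** We have $\mathbb B(c_0,r)\subseteq\mathcal K\subseteq\mathbb B(0,R)$ for some $c_0$ and $r>0$. We write $\kappa=R/r$.

Our algorithms know $G,D,R$, but not $c_0$ or $r$. The *Euclidean case* means $\|\cdot\|=\|\cdot\|_2$ and $D=2R$.

**Additional notation.** We write $\|x\|_M^2=x^\top Mx$ and $s_+=\max(s,0)$, and set $0/0=0$. Products and inverses of $d\times d$ matrices cost $O(d^\omega)$. The notation $O(\cdot)$ hides absolute constants only, while $\tilde O(\cdot)$ also hides logarithmic factors.

### 2.2 The Volumetric Barrier and Its Center

A *cut* is a pair $(v,b)$ with $v\ne0$ and $\langle v,u\rangle\le b$ for all $u\in\mathcal K$. For a list $P$ of cuts $(v_i,b_i)$, let $\Omega_P=\{x:\langle v_i,x\rangle<b_i\ \forall i\}$. Fix $\varepsilon=10^{-8}$ and $\gamma=\varepsilon/10$. For $x\in\Omega_P$ define

$$\bar v_i=\frac{v_i}{b_i-\langle v_i,x\rangle},\qquad H=\frac I{R^2}+\sum_i\bar v_i\bar v_i^\top,\qquad \tau_i=\|\bar v_i\|_{H^{-1}}^2,\qquad Q=\frac I{R^2}+\sum_i\tau_i\bar v_i\bar v_i^\top,$$

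$$\mu=\min\{\varepsilon,\min_i\tau_i\},\qquad V=\frac12\log\det(R^2H)+\frac{\|x\|_2^2}{2R^2}.$$

All of these are functions of $x$. The $\tau_i$ are the *leverage scores*, and $\mu=\varepsilon$ when $P$ is empty. Algorithm 1 tracks the minimizer of $V(x)-\langle z,x\rangle$ while both $P$ and the tilt $z$ change.

---

**Algorithm 1** Tracker.

Initially $P=\emptyset$ and $z=x=0$. The tracker is *ready* if $\mu(x)=\varepsilon$. Its $t$-th step has two parts.

1. Perform one of the following operations. Cut and Push are legal only when the tracker is ready, and Drop only when it is not.
   - **Drop.** Delete a cut with the smallest leverage score.
   - **Cut$(v)$**, where $v$ separates from $\mathcal K$ some $y$ with $\|y-x\|_{Q(x)}\le\frac12$. Append $\big(v,\ \langle v,x\rangle+\|v\|_{H(x)^{-1}}/(2\sqrt\varepsilon)\big)$ to $P$.
   - **Push$(p)$**, where $\|p\|_{Q(x)^{-1}}\le8$. Set $z\leftarrow z+\gamma p$.
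2. With the updated $(P,z)$, freeze $\bar Q=Q(x)$. While $\|\nabla V(x)-z\|_{Q(x)^{-1}}>\mu(x)/(t+1)$, set $x\leftarrow x-\frac14\bar Q^{-1}(\nabla V(x)-z)$.

---

Let $x_t$ and $Q_t$ be the values of $x$ and $Q(x)$ at the start of step $t$. Define

$$e_t(u)=\begin{cases}\langle p_t,u-x_t\rangle-\gamma\|p_t\|^2_{Q_t^{-1}}&\text{if step $t$ is Push}(p_t),\\ 6&\text{if step $t$ is a Cut or a Drop.}\end{cases}$$

The next lemma, proved in Appendix A, says that the centers $x_t$ have small regret for the rewards $\langle p_t,\cdot\rangle$. Moreover, each Cut and each Drop *lowers* the bound on this regret by a constant.

**Lemma 2.1.** *Consider any $T$ legal steps of Algorithm 1. Let $L\ge1$ satisfy $\langle p_t,u-u'\rangle\le L$ for all pushes and all $u,u'\in\mathcal K$. Then, for all $u\in\mathcal K$,*

$$\sum_{t=1}^Te_t(u)\le\frac1\gamma\Big(2+\frac d2\log\Big(1+\frac{2\kappa^2L^2T^2}\varepsilon\Big)\Big)=O\big(d\log(\kappa LT)\big).$$

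*Further, $R^{-2}I\preceq Q_t\preceq2^tR^{-2}I$, and step $t$ takes $O(d^\omega\log(t+1))$ time.*

## 3 Overview and Limitations of Previous Approaches

Suppose a base learner proposes $u_t\in\mathbb R^d$ and we play $w_t\in\mathcal K$. Let $\nu_t$ satisfy $\|\nu_t\|_*\le1$ and $\langle\nu_t,u_t-w_t\rangle=\|u_t-w_t\|$. Set $\tilde g_t=g_t+\alpha_t\nu_t$, where $\alpha_t=\langle g_t,w_t-u_t\rangle_+/\|w_t-u_t\|\le\|g_t\|_*$. Then

$$\langle g_t,w_t-u\rangle\le\langle\tilde g_t,u_t-u\rangle+\alpha_t\langle\nu_t,u-w_t\rangle.\tag{1}$$

If $w_t$ is the projection of $u_t$, we may take $\nu_t$ normal to $\mathcal K$ at $w_t$. The last term is then nonpositive in every round. This is the reduction of [4, 3].

**Gauge projections.** The methods of [16, 17, 18] obtain $w_t$ by shrinking $u_t$ toward a center. They also use a normal at $w_t$, and so keep a round-by-round comparison. That normal can be nearly orthogonal to $u_t-w_t$, in which case it must be scaled up by a factor that grows with $\kappa$.

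**The ellipsoid algorithm.** ONS depends only logarithmically on gradient norms, but its learning rate must be at most the reciprocal of $|\langle\tilde g_t,u_t-u\rangle|$. In [18], this quantity is kept at $O(dGR)$ using $O(d^2\log\kappa)$ ellipsoid updates. The result [18, Theorem 4.1] is that, for $\eta\le1/(10dGR)$ and $u\in\mathcal K$,

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac\eta2\sum_{t=1}^T\langle g_t,w_t-u\rangle^2+\frac{d\log(1+9d^2T^2\kappa^2)}{2\eta}+50d^2GR(1+\log\kappa).\tag{2}$$

A factor $d^2$ enters (2) twice, through the number of updates and through the restriction on $\eta$. Reducing the number of updates alone would therefore not remove it.

## 4 Algorithm and Guarantees

Section 4.1 describes the reduction, and Section 4.2 states what it achieves.

### 4.1 Algorithm Overview and Design Rationale

We do not ask $\nu_t$ to be a normal vector. We ask only that the last term of (1) have a small *sum* over the rounds. That sum is the regret of $(w_t)$ for the rewards $\alpha_t\langle\nu_t,\cdot\rangle$, which is the kind of quantity Lemma 2.1 controls.

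**Definition 4.1 (Proximal pair).** Let $u,x\in\mathbb R^d$, let $S\succ0$, and let $|\cdot|$ be a norm. We call $(y,n)$ a *proximal pair* for $(u,x,S,|\cdot|)$ if, for some $\lambda\in[8,16]$,

$$y=x+Sn/\lambda,\qquad|n|_*\le1,\qquad\langle n,u-y\rangle=|u-y|.$$

These are the optimality conditions for minimizing $|u-y|+\frac\lambda2\|y-x\|^2_{S^{-1}}$ over $y$, so such a pair always exists.

The base learner $\mathcal A$ may use the whole history. It may also announce a norm $\|\cdot\|_t\ge\|\cdot\|$ for the current round, with dual $\|\cdot\|_{t,*}$.

---

**Algorithm 2** Reduction with one separation call per round.

**Require:** base learner $\mathcal A$, point $c\in\mathcal K$, parameters $G,D,R$.

Start one tracker. In round $t$, receive $u_t\in\mathbb R^d$ and $\|\cdot\|_t$ from $\mathcal A$. If the tracker is ready, compute a proximal pair $(y_t,n_t)$ for $(u_t,x_t,Q_t^{-1},\|\cdot\|_t/D)$ and set $\rho_t=\|y_t-x_t\|_{Q_t}$. Execute the first case that applies, then send $\tilde g_t$ to $\mathcal A$.

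1. *The tracker is not ready.* Play $w_t=c$, call Drop, and set $\tilde g_t=0$.
2. *$\rho_t>\frac12$.* Play $w_t=c$ and observe $g_t$. Set $a_t=\|g_t\|_*/G$ and $p_t=a_tn_t/(2\rho_t)$. Call Push$(p_t)$ and set $\tilde g_t=GDp_t$.
3. *The oracle, called at $y_t$, returns a separating $v$.* Play $w_t=c$, call Cut$(v)$, and set $\tilde g_t=0$.
4. *The oracle reported $y_t\in\mathcal K$.* Play $w_t=y_t$ and observe $g_t$. Set $a_t=\dfrac{\langle g_t,y_t-u_t\rangle_+}{G\|y_t-u_t\|_t}$ and $p_t=a_tn_t$. Call Push$(p_t)$ and set $\tilde g_t=g_t+GDp_t$.

---

We call the rounds of case 4 *regular*, and the others *default* rounds.

**Learning the normals.** Regret for linear rewards is usually of order $\sqrt T$. Here, however, the reward direction $n_t$ is determined together with $y_t$, before we play. Moving from $x_t$ to $y_t$ earns $\|n_t\|^2_{Q_t^{-1}}/\lambda$, which cancels the quadratic term in $e_t(u)$. As in the be-the-leader argument [2], no stability cost remains.

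**Regret on default rounds.** We do not bound the number of default rounds. Instead, each one pays for itself. In cases 1 and 3, the payment is the constant in Lemma 2.1. In case 2, the proposal $u_t$ lies far beyond $x_t$ in the direction $n_t$, and the payment comes from the loss that $\tilde g_t$ assigns to $\mathcal A$.

### 4.2 Algorithm Guarantees

Assumptions 2.1 and 2.2 are in force throughout. We begin with the effect of a single round. The proofs of the next four statements are in Appendix B.

**Lemma 4.1.** *Suppose that $\|\cdot\|\le\|\cdot\|_t\le L\|\cdot\|$. Then round $t$ of Algorithm 2 has the following properties.*

1. *The point $w_t$ lies in $\mathcal K$ and the tracker step is legal. Any push satisfies $\langle p_t,u-u'\rangle\le L$ for $u,u'\in\mathcal K$.*
2. *On a default round, $\|\tilde g_t\|_{t,*}\le\|g_t\|_*$. On a regular round, $\|\tilde g_t\|_{t,*}\le2\|g_t\|_{t,*}$, and the factor $2$ can be omitted if $\|\cdot\|_t$ comes from an inner product.*
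3. *For all $u\in\mathcal K$,*
$$\langle g_t,w_t-u\rangle\le\langle\tilde g_t,u_t-u\rangle+GD\,e_t(u)-\tfrac D2\|g_t\|_*\,\mathbb I\{t\text{ is a default round}\}.$$

Summing over the rounds and applying Lemma 2.1 gives the reduction.

**Theorem 4.1 (Reduction).** *Run Algorithm 2 with any base learner and with $\|\cdot\|_t=\|\cdot\|$. It plays in $\mathcal K$ and makes at most one separation call per round. Its feedback satisfies $\|\tilde g_t\|_*\le2\|g_t\|_*$, and $\|\tilde g_t\|_*\le\|g_t\|_*$ for an inner-product norm. For all $T\ge2$ and $u\in\mathcal K$,*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\sum_{t=1}^T\langle\tilde g_t,u_t-u\rangle+O\big(GD\,d\log(\kappa T)\big).$$

*In the Euclidean case, a round costs $C_{\rm sep}+O(d^\omega\log T)$ beyond the cost of the base learner.*

To improve (2), we let the norm vary. Given $\eta,\beta>0$, put $\Sigma_t=\beta I+\eta\sum_{s<t}g_sg_s^\top$ and use the unconstrained learner

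$$u_t=\arg\min_{x\in\mathbb R^d}\ \frac\beta2\|x\|_2^2+\sum_{s<t}\Big(\langle\tilde g_s,x\rangle+\frac\eta2\langle g_s,x-w_s\rangle^2\Big),\qquad\|\cdot\|_t=\frac{\|\cdot\|_{\Sigma_t}}{\sqrt\beta}.\tag{3}$$

**Theorem 4.2 (Main Regret).** *In the Euclidean case, let $0<\eta\le1/(GR)$ and $\beta\ge G/R$. Algorithm 2 with the learner (3) satisfies, for all $T\ge2$ and $u\in\mathcal K$,*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac\eta2\sum_{t=1}^T\langle g_t,w_t-u\rangle^2+\frac\beta2\|u\|_2^2+\frac1{2\eta}\log\det\Big(I+\frac\eta\beta\sum_{t=1}^Tg_tg_t^\top\Big)+O\big(GRd\log(\kappa T)\big).$$

*In particular, the choice $\beta=G/R$ gives*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac\eta2\sum_{t=1}^T\langle g_t,w_t-u\rangle^2+\frac{d\log(1+T/d)}{2\eta}+O\big(GRd\log(\kappa T)\big).\tag{4}$$

*Each round uses at most one separation call and $O(d^\omega\log T)$ further operations.*

**Corollary 4.1.** *The following bounds on $\mathrm{Reg}_T$ are attainable with one separation call per round. Items 1, 3 and 4 concern the Euclidean case.*

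1. *For differentiable $\alpha$-exp-concave losses: $O\big((\alpha^{-1}+GR)\,d\log T+GRd\log\kappa\big)$.*
2. *If $\mathcal K$ lies in the unit $\ell_1$ ball and $\|g_t\|_\infty\le G$: $\ 2G\sqrt{2T\log(2d)}+O(Gd\log(\kappa T))$.*
3. *For $\nu$-strongly convex losses: $\frac{G^2}{2\nu}(1+\log T)+O(GRd\log(\kappa T))$.*
4. *For convex losses: $GR\sqrt T+O(GRd\log(\kappa T))$.*

The first term of item 1 is the regret of ONS with exact generalized projections onto $\mathcal K$ [9]. For the same losses, (2) gives $O((\alpha^{-1}+dGR)\,d\log(d\kappa T))$. In item 2, the Euclidean norm of $g_t$ can be $G\sqrt d$, so the leading term obtained in [18] is $\tilde O(Gd\sqrt T)$.

**Rates for stochastic optimization.** Let $g_t$ be a conditionally unbiased subgradient of a fixed convex $f$, with $\|g_t\|_2\le G$ and conditional variance at most $\sigma^2$. For a minimizer $u^\star$, the variable $r_t=\langle g_t,w_t-u^\star\rangle$ has conditional mean $\bar r_t\in[0,2GR]$. Its conditional second moment is therefore at most $2GR\bar r_t+4R^2\sigma^2$. Take expectations in (4) with $\eta=\min\{1/(2GR),\sqrt{d\log T}/(R\sigma\sqrt T)\}$ and rearrange. By Jensen's inequality, the average iterate has expected error

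$$O\Big(R\sigma\sqrt{\tfrac{d\log T}T}+\tfrac{GRd\log(\kappa T)}T\Big).$$

The corresponding second term in [18] is $\tilde O(d^2/T)$.

**Regret on intervals.** A true projection preserves regret on every interval, and not only on prefixes. Running $O(\log T)$ trackers in parallel recovers this property (Appendix C).

**Theorem 4.3 (Reduction on all intervals).** *In the Euclidean case, with $T$ given, there is a deterministic reduction with the following properties for any base learner. It plays in $\mathcal K$, ensures $\|\tilde g_t\|_2\le\|g_t\|_2$, and uses at most $1+\log_2T$ separation calls and $O(d^\omega\log^2T)$ further operations per round. For every interval $I\subseteq[T]$ and every $u\in\mathcal K$,*

$$\sum_{t\in I}\langle g_t,w_t-u\rangle\le\sum_{t\in I}\langle\tilde g_t,u_t-u\rangle+O\big(GRd\log(\kappa T)\log(2|I|)\big).$$

For example, the learner of [13] has regret $O(GR\sqrt{|I|\log T})$ on every interval when run on $\mathbb B(0,R)$. Theorem 4.3 carries this bound to $\mathcal K$ with no factor of $d$ or $\kappa$ in the leading term.

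**Necessity of the additive term.** The next statement adapts the classical bisection argument for oracle lower bounds [19] (Appendix E).

**Proposition 4.1.** *Let $d\ge2$, $\kappa\ge64\sqrt d$, $k=\lfloor\log_2(\kappa/(32\sqrt d))\rfloor$ and $T_0=\lfloor k(d-1)/8\rfloor$. Consider any algorithm, possibly randomized, that always plays feasible points and makes at most one separation call per round. There is a Euclidean instance of asphericity at most $\kappa$, with a fixed $\frac1{2GR}$-exp-concave loss, on which*

$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac3{32}GR\min\{T,T_0\}.$$

Thus the last term in item 1 of Corollary 4.1 is necessary when $\kappa\ge64^2d$ and $T\ge T_0$, with $T_0$ large. The same holds for the $d\log\kappa$ term of Theorem 4.1: take $T=T_0$ and a base learner with regret $O(GR\sqrt T)$.

## 5 Discussion on Computational Efficiency

A round of the ellipsoid algorithm costs $O((C_{\rm sep}+d^\omega)\log(\kappa T))$ [18]. A round of the algorithm in Theorem 4.2 costs $C_{\rm sep}+O(d^\omega\log T)$, which does not involve $\kappa$. That algorithm also needs neither $r$ nor $T$ as input. By comparison, computing each projection with a fresh cutting-plane run takes $\tilde O(d)$ calls per round [14, 21].

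Consider a polytope with $m$ facets, so that $C_{\rm sep}=O(md)$, and let $G=R=1$. Average regret $\delta$ is reached in time $\tilde O\big((md+d^\omega)(\delta^{-2}+d\delta^{-1})\big)$. This is a factor of $d$ below the time implied by (2).

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Transactions on Information Theory*, 2012.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

[4] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[5] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[6] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

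[7] D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*, 2022.

[8] K. Gatmiry and Z. Mhammedi. Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121, 2023.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[10] E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. arXiv:1804.07837, 2018.

[11] E. Hazan and S. Kale. Projection-free online learning. *ICML*, 2012.

[12] R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. Preprint, 2022.

[13] K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

[14] Y. T. Lee, A. Sidford, and S. C.-w. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

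[15] Z. Lu, N. Brukhim, P. Gradu, and E. Hazan. Projection-free adaptive regret with membership oracles. *ALT*, 2023.

[16] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.

[17] Z. Mhammedi. Online convex optimization with a separation oracle. *COLT*, 2025.

[18] Z. Mhammedi. An ellipsoid algorithm for online convex optimization. *NeurIPS*, 2025.

[19] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[21] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[22] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

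[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Tracker Analysis (Proof of Lemma 2.1)

Write $F(x)=V(x)-\langle z,x\rangle$ on $\Omega_P$. The first three lemmas are regularized forms of Vaidya's estimates [21], which we prove for completeness.

**Lemma A.1.** *Let $x\in\Omega_P$.*

*(a) We have $0<\tau_i<1$, $\sum_i\tau_i\le d$, and $\mu H\preceq Q\preceq H$.*

*(b) We have $\nabla V=x/R^2+\sum_i\tau_i\bar v_i$ and $Q\preceq\nabla^2V\preceq3Q$.*

*(c) Let $E(x)=\{y:\|y-x\|_{Q(x)}\le\sqrt{\mu(x)}/100\}$. Every $y\in E(x)$ lies in $\Omega_P$ and satisfies*
$$H(y)\preceq1.1H(x),\qquad\mu(y)\ge0.9\mu(x),\qquad0.9Q(x)\preceq Q(y)\preceq1.1Q(x).$$

**Proof.** Part (a) follows from $\sum_i\bar v_i\bar v_i^\top\prec H$ and the definitions.

For (b), fix $h$ and put $h_i=\langle\bar v_i,h\rangle$ and $\Pi_{ij}=\bar v_i^\top H^{-1}\bar v_j$. Since $\bar v_i(x+sh)=\bar v_i/(1-sh_i)$, the first two derivatives of $\frac12\log\det H$ along $h$ are

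$$\sum_i\tau_ih_i\qquad\text{and}\qquad3\sum_i\tau_ih_i^2-2\sum_{i,j}\Pi_{ij}^2h_ih_j.$$

The double sum is the squared Frobenius norm of $\sum_ih_iH^{-1/2}\bar v_i\bar v_i^\top H^{-1/2}$, so it is nonnegative. It is at most $\sum_ih_i^2\sum_j\Pi_{ij}^2\le\sum_i\tau_ih_i^2$. Adding the quadratic part of $V$ gives (b).

For (c), we have $|\langle\bar v_i,y-x\rangle|\le\|y-x\|_{Q(x)}/\sqrt{\tau_i}\le0.01$. Hence each slack changes by a factor in $[0.99,1.01]$, and $1.01^{-2}H(x)\preceq H(y)\preceq0.99^{-2}H(x)$. Each $\tau_i$ then changes by a factor between $(0.99/1.01)^2$ and its inverse. Each summand of $Q$ changes by a factor in $[0.99^2/1.01^4,\,1.01^2/0.99^4]\subset[0.9,1.1]$. ∎

**Lemma A.2.** *Suppose $\zeta:=\|\nabla F(x)\|_{Q(x)^{-1}}\le40\mu(x)$. Then $\inf F\ge F(x)-\zeta^2/1.8$. The loop in part 2 of step $t$, started at $x$, stays in $E(x)$ and stops after $O(\log(t+1))$ iterations.*

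**Proof.** Write $Q=Q(x)$, $\mu=\mu(x)$ and $E=E(x)$. Since $\mu\le10^{-8}$, we have $\zeta\le0.004\sqrt\mu$. Lemma A.1 gives $0.9Q\preceq\nabla^2F\preceq3.3Q$ on $E$. Hence, for $y\in E$,

$$F(y)\ge F(x)-\zeta\|y-x\|_Q+0.45\|y-x\|_Q^2.$$

The right side exceeds $F(x)$ on the boundary of $E$. By convexity, $F$ has a global minimizer $x^\star$ in the interior of $E$, and the display gives $F(x^\star)\ge F(x)-\zeta^2/1.8$.

Strong convexity on $E$ gives $\|x^\star-x\|_Q\le\zeta/0.9$. The $Q$-ball of radius $\zeta/0.9$ about $x^\star$ therefore contains $x$. It lies in $E$, because $2\cdot0.004/0.9<0.01$.

On $E$, the map $y\mapsto y-\frac14Q^{-1}\nabla F(y)$ has a Jacobian of $Q$-operator norm at most $0.8$, and it fixes $x^\star$. So the $j$-th iterate $y_j$ stays in that ball and satisfies $\|y_j-x^\star\|_Q\le0.8^j\zeta/0.9$. Consequently,

$$\|\nabla F(y_j)\|_{Q(y_j)^{-1}}\le\frac{3.3}{\sqrt{0.9}}\|y_j-x^\star\|_Q\le160\cdot0.8^j\mu.$$

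Since $\mu(y_j)\ge0.9\mu$, the loop stops by $j=O(\log(t+1))$. ∎

**Lemma A.3.** *Let $P^+$ be $P$ with one more cut, and let $x\in\Omega_{P^+}$. Mark the quantities of $P^+$ with a superscript $+$. Let $\bar v$ be the normalized new cut, let $\ell=\|\bar v\|^2_{H^{-1}}$, and let $0<\mu_0\le\mu$. Then the following hold at $x$.*

*(a) $V^+=V+\frac12\log(1+\ell)$. The new cut has score $\ell/(1+\ell)$, and $\tau_i/(1+\ell)\le\tau_i^+\le\tau_i$ for the others.*

*(b) $Q/(1+\ell)\preceq Q^+\preceq(1+\ell^2/\mu_0)Q$.*

*(c) $\|\nabla V^+-\nabla V\|_{Q^{-1}}\le\ell+\ell^{3/2}/\sqrt{\mu_0}$.*

**Proof.** Put $k_i=(\bar v^\top H^{-1}\bar v_i)^2$. Then $k_i\le\ell\tau_i$ and $\sum_ik_i\le\ell$. The Sherman–Morrison formula gives the new score and $\tau_i^+=\tau_i-k_i/(1+\ell)$. Together with the matrix determinant lemma, this proves (a).

The lower bound in (b) follows from (a). For the upper bound, use $Q^+\preceq Q+\ell\bar v\bar v^\top$ and $\bar v\bar v^\top\preceq\ell H\preceq(\ell/\mu_0)Q$.

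For (c), Lemma A.1(b) gives $\nabla V^+-\nabla V=(\ell\bar v-\sum_ik_i\bar v_i)/(1+\ell)$. We have $\|\bar v\|_{Q^{-1}}\le\sqrt{\ell/\mu_0}$. By Cauchy–Schwarz, for every $h$,

$$\sum_ik_i\langle\bar v_i,h\rangle\le\Big(\sum_ik_i^2/\tau_i\Big)^{1/2}\|h\|_Q\le\ell\|h\|_Q.\qquad∎$$

**Proof of Lemma 2.1.** Let $\Phi_t=\inf F$ at the start of step $t$, so that $\Phi_1=0$. At that moment $\|\nabla F(x_t)\|_{Q_t^{-1}}\le\mu(x_t)/t$, by the initialization or the stopping rule.

Let $\zeta$ be the local norm of $\nabla F(x_t)$ just after the operation of step $t$. For each operation we check that Lemma A.2 applies, which also shows inductively that the step terminates. Each time we use that the old value $F(x_t)$ is at least $\Phi_t$.

**Push.** Here $\mu=\varepsilon$ and $\zeta\le\varepsilon/t+\gamma\|p_t\|_{Q_t^{-1}}\le2\varepsilon$. Lemma A.2 and the inequality $(a+b)^2\le2.25a^2+1.8b^2$ give

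$$\Phi_{t+1}\ge\Phi_t-\gamma\langle p_t,x_t\rangle-\gamma^2\|p_t\|^2_{Q_t^{-1}}-1.25\,\varepsilon^2/t^2.$$

**Cut.** The appended pair is a valid cut. Indeed $H\preceq Q_t/\varepsilon$, so every $u\in\mathcal K$ satisfies

$$\langle v,u\rangle<\langle v,y\rangle\le\langle v,x_t\rangle+\|v\|_{H^{-1}}/(2\sqrt\varepsilon).$$

Apply Lemma A.3 with $\ell=4\varepsilon$ and $\mu_0=\varepsilon$. The new value of $\mu$ is at least $\varepsilon/2$, and $\zeta\le\sqrt{1+\ell}\,(\varepsilon+4\varepsilon+8\varepsilon)\le14\varepsilon$. Lemma A.2 yields

$$\Phi_{t+1}\ge\Phi_t+\tfrac12\log(1+4\varepsilon)-196\varepsilon^2\ge\Phi_t+1.8\varepsilon.$$

**Drop.** Let $\mu_0<\varepsilon$ be the deleted score, and apply Lemma A.3 with the old list as $P^+$. Then $\ell=\mu_0/(1-\mu_0)\le1.01\mu_0$. By part (a), the remaining scores do not decrease, so the new $\mu$ is at least $\mu_0$. Parts (b) and (c) give

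$$\zeta\le\mu_0\sqrt{1+\ell^2/\mu_0}+\ell+\ell^{3/2}/\sqrt{\mu_0}\le4\mu_0.$$

Hence $\Phi_{t+1}\ge\Phi_t-\ell/2-16\varepsilon^2\ge\Phi_t-0.6\varepsilon$.

**Summing the steps.** Let $N_c$ and $N_d$ count the Cuts and the Drops. The list starts empty, so $N_d\le N_c$ and $1.8\varepsilon N_c-0.6\varepsilon N_d\ge6\gamma(N_c+N_d)$. Therefore

$$\Phi_{T+1}\ge6\gamma(N_c+N_d)-\gamma\sum_{\text{pushes}}\big(\langle p_t,x_t\rangle+\gamma\|p_t\|^2_{Q_t^{-1}}\big)-1.\tag{5}$$

A cut is appended only when all scores are at least $\varepsilon$. By Lemma A.1(a), the list never has more than $d/\varepsilon+1\le2d/\varepsilon$ cuts.

Fix $u\in\mathcal K$, and put $\theta=1/(LT)$ and $u'=(1-\theta)u+\theta c_0$. Since $\mathbb B(u',\theta r)\subseteq\mathcal K$, we have $u'\in\Omega_P$ and $\|\bar v_i(u')\|_2\le1/(\theta r)$. The AM–GM inequality for the eigenvalues of $R^2H(u')$ gives

$$\Phi_{T+1}\le F(u')\le\frac12+\frac d2\log\Big(1+\frac{2\kappa^2}{\varepsilon\theta^2}\Big)-\gamma\sum_{\text{pushes}}\langle p_t,u'\rangle.$$

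Combining this with (5) and with $\sum_{\text{pushes}}\langle p_t,u-u'\rangle\le\theta LT=1$ proves the regret bound.

**Conditioning and cost.** An operation increases $H(x)$ by a factor of at most $1+4\varepsilon$ in the semidefinite order. The loop increases it by a factor of at most $1.1$. Hence $R^{-2}I\preceq Q_t\preceq H(x_t)\preceq2^tR^{-2}I$. With $O(d)$ cuts, one evaluation of $H$, $(\tau_i)$, $Q$ and $\nabla V$ costs $O(d^\omega)$. Lemma A.2 bounds the number of evaluations. ∎

## B OCO Analysis

### B.1 The Reduction (Proofs of Lemma 4.1 and Theorem 4.1)

**Proof of Lemma 4.1.** When the tracker is ready, Definition 4.1 gives

$$\|n_t\|_{t,*}\le\frac1D,\qquad\|n_t\|_{Q_t^{-1}}=\lambda\rho_t,\qquad\langle n_t,u_t-x_t\rangle=\frac{\|u_t-y_t\|_t}D+\lambda\rho_t^2.\tag{6}$$

On a regular round, $Ga_t\le\|g_t\|_{t,*}\le\|g_t\|_*$. Thus $a_t\in[0,1]$ in both cases 2 and 4.

**Item 1.** Feasibility and the legality of Cut and Drop are immediate. By (6), any push has $\|p_t\|_{Q_t^{-1}}\le\lambda\min\{\rho_t,\frac12\}\le8$ and $\|p_t\|_{t,*}\le a_t/D$. The latter gives $\langle p_t,u-u'\rangle\le\|u-u'\|_t/D\le L$.

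**Item 2.** The bounds for a general norm follow from $\|GDp_t\|_{t,*}\le Ga_t$. Now let $\|\cdot\|_t=\|\cdot\|_M$ on a regular round. If $a_t=0$, then $\tilde g_t=g_t$.

Otherwise $u_t\ne y_t$, and equality in Cauchy–Schwarz forces $\nu:=Dn_t=M(u_t-y_t)/\|u_t-y_t\|_M$. Then $\|\nu\|_{M^{-1}}=1$ and $\tilde g_t=g_t-(g_t^\top M^{-1}\nu)\nu$. This is an $M^{-1}$-orthogonal projection of $g_t$, so it does not increase the norm.

**Item 3.** On a default round, $\langle g_t,c-u\rangle\le D\|g_t\|_*$. It then suffices to show that $\langle\tilde g_t,u_t-u\rangle+GDe_t(u)\ge\frac32D\|g_t\|_*$. In cases 1 and 3, the left side equals $6GD$. In case 2, by (6), $\rho_t>\frac12$ and $\lambda\in[8,16]$, it equals

$$GD\big(\langle p_t,u_t-x_t\rangle-\gamma\|p_t\|^2_{Q_t^{-1}}\big)\ge GDa_t\Big(\frac{\lambda\rho_t}2-\frac{\gamma\lambda^2}4\Big)\ge\frac32GDa_t=\frac32D\|g_t\|_*.$$

In case 4, use (6) and $\gamma a_t\lambda\le1$ to obtain

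$$\begin{aligned}\langle\tilde g_t,u_t-u\rangle+GDe_t(u)&=\langle g_t,u_t-u\rangle+GD\big(a_t\langle n_t,u_t-x_t\rangle-\gamma a_t^2\lambda^2\rho_t^2\big)\\&\ge\langle g_t,u_t-u\rangle+Ga_t\|u_t-y_t\|_t\ \ge\ \langle g_t,y_t-u\rangle.\qquad∎\end{aligned}$$

**Proof of Theorem 4.1.** Apply Lemma 4.1 with $L=1$, sum item 3 over $t$, and use Lemma 2.1. The running time follows from Lemma 2.1 and Lemma D.1. ∎

### B.2 OCO Regret (Proofs of Theorem 4.2 and Corollary 4.1)

We use a standard inequality for follow-the-regularized-leader.

**Lemma B.1.** *Let $q_t\ge0$ be convex quadratics, and let $\Sigma_t=\beta I+\sum_{s<t}\nabla^2q_s$. Let $u_t$ minimize $W_t(x)=\frac\beta2\|x\|_2^2+\sum_{s<t}(\langle\tilde g_s,x\rangle+q_s(x))$ over $\mathbb R^d$. Then, for all $u$,*

$$\sum_{t=1}^T\langle\tilde g_t,u_t-u\rangle\le\frac\beta2\|u\|_2^2+\sum_{t=1}^Tq_t(u)+\frac12\sum_{t=1}^T\|\tilde g_t\|^2_{\Sigma_t^{-1}}.$$

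**Proof.** We have $W_{t+1}(x)\ge\min W_t+\frac12\|x-u_t\|^2_{\Sigma_t}+\langle\tilde g_t,x\rangle$. Hence $\min W_{t+1}\ge\min W_t+\langle\tilde g_t,u_t\rangle-\frac12\|\tilde g_t\|^2_{\Sigma_t^{-1}}$. Sum over $t$, and use $\min W_1=0$ and $\min W_{T+1}\le W_{T+1}(u)$. ∎

**Proof of Theorem 4.2.** Since $\eta G^2/\beta\le\eta GR\le1$, we have $\beta I\preceq\Sigma_t\preceq t\beta I$. Lemma 4.1 thus applies with $L=\sqrt T$, and $\|g\|_{t,*}=\sqrt\beta\|g\|_{\Sigma_t^{-1}}$.

By item 2, a regular round has $\|\tilde g_t\|_{\Sigma_t^{-1}}\le\|g_t\|_{\Sigma_t^{-1}}$. A default round has

$$\tfrac12\|\tilde g_t\|^2_{\Sigma_t^{-1}}\le\frac{\|g_t\|_2^2}{2\beta}\le\frac R2\|g_t\|_2,$$

which is absorbed by the negative term in item 3. Sum item 3, and apply Lemma 2.1 and Lemma B.1 with $q_t(x)=\frac\eta2\langle g_t,x-w_t\rangle^2$. This gives

$$\sum_t\langle g_t,w_t-u\rangle\le\frac\eta2\sum_t\langle g_t,w_t-u\rangle^2+\frac\beta2\|u\|_2^2+\frac12\sum_t\|g_t\|^2_{\Sigma_t^{-1}}+O(GRd\log(\kappa T)).$$

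Put $s_t=\eta\|g_t\|^2_{\Sigma_t^{-1}}\le\eta GR$. By the matrix determinant lemma and AM–GM,

$$\Delta:=\sum_t\log(1+s_t)=\log\det(\Sigma_{T+1}/\beta)\le d\log(1+T/d).$$

Since $s\le(1+s)\log(1+s)$ for $s\ge0$, we get $\frac12\sum_t\|g_t\|^2_{\Sigma_t^{-1}}\le\frac\Delta{2\eta}+\frac{GR}2\Delta$. Both inequalities of the theorem follow. Computing $u_t$ takes one linear solve, and the remaining cost is bounded by Lemmas 2.1 and D.1. ∎

**Proof of Corollary 4.1.** For item 1, let $\eta=\frac12\min\{\alpha,1/(8GR)\}$. By [9, Lemma 3], an $\alpha$-exp-concave loss with gradients bounded by $G$, on a set of diameter at most $2R$, satisfies

$$f_t(w_t)-f_t(u)\le\langle g_t,w_t-u\rangle-\tfrac\eta2\langle g_t,w_t-u\rangle^2.$$

Now apply (4).

For item 2, apply Theorem 4.1 with the $\ell_1$ norm, $D=2$ and $R=1$. Take exponential weights over the $2d$ signed coordinate vectors as the base learner. With $N$ experts and losses in an interval of length $B$, its regret is at most $B\sqrt{(T/2)\log N}$ [2, Theorem 2.2]. Here $N=2d$ and $B=4G$.

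For item 3, combine Theorem 4.1 with Lemma B.1, taking $\beta=G/R$ and $q_t(x)=\frac\nu2\|x-w_t\|_2^2$. Strong convexity gives $f_t(w_t)-f_t(u)\le\langle g_t,w_t-u\rangle-q_t(u)$. The last sum in Lemma B.1 contributes at most $\frac{GR}2+\frac{G^2}{2\nu}(1+\log T)$.

For item 4, do the same with $q_t=0$ and $\beta=G\sqrt T/R$. ∎

## C Regret on Intervals (Proof of Theorem 4.3)

Let $\mathcal J$ be the family of dyadic intervals $\{(i-1)2^k+1,\dots,i2^k\}$ contained in $[T]$. It has at most $2T$ members, and each round lies in at most $1+\log_2T$ of them. Every interval $I\subseteq[T]$ is a disjoint union of $O(\log(2|I|))$ members. It therefore suffices to obtain an additive term $O(GRd\log(\kappa T))$ on each $J\in\mathcal J$.

**The algorithm.** Each $J$ has a weight $W_J$, initially $1$, and its own tracker, which takes one step in each round of $J$. In round $t$, let $\pi$ be the distribution on $\{J:t\in J\}$ proportional to the weights, and let $\mathbb E_\pi$ denote averaging under $\pi$. We omit the index $t$ where possible.

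1. Call $J$ *blocked* if its tracker is not ready or its center has $\|x_J\|_2>R$. In the first case it performs Drop. Otherwise it performs Cut$(x_J)$, which is legal with $y=x_J$. In the formulas below, use $(x_J,Q_J)=(0,R^{-2}I)$ for a blocked $J$.
2. Put $\bar x=\mathbb E_\pi x_J$ and $S=\mathbb E_\pi[Q_J^{-1}+(x_J-\bar x)(x_J-\bar x)^\top]$. Compute a proximal pair $(y,n)$ for $(u_t,\bar x,S,\|\cdot\|_2/R)$, with parameter $\lambda$. Set
$$h_J=\langle n,x_J-\bar x\rangle,\qquad q_J=\|n\|^2_{Q_J^{-1}},\qquad\pi'_J=\pi_J\Big(1+\frac{h_J}\lambda\Big),\qquad y_J=x_J+\frac{Q_J^{-1}n}{\lambda+h_J}.$$
3. For each unblocked $J$, call the oracle at $y_J$, and perform Cut if it returns a separating vector. Let $\mathcal B$ be the set of $J$ that were blocked or cut. Play
$$w_t=\sum_{J\notin\mathcal B}\pi'_Jy_J+\sum_{J\in\mathcal B}\pi'_Jc.$$
4. Set $a=\langle g_t,y-u_t\rangle_+/(G\|y-u_t\|_2)\in[0,1]$ and $\tilde g_t=g_t+GRan$. Each $J\notin\mathcal B$ performs Push$(an)$.
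5. For each $J\ni t$, multiply $W_J$ by $e^{\gamma(X_J-\chi)}$, where
$$X_J=a(h_J+\gamma q_J)-4\,\mathbb I\{J\in\mathcal B\},\qquad\chi=\frac a{16}\mathbb E_\pi[q_J+h_J^2]-3\pi(\mathcal B).$$

**Invariants.** We have $\|n\|_2\le1/R$, $\|x_J\|_2\le R$ and $Q_J\succeq R^{-2}I$. Hence $|h_J|\le2$, $q_J\le1$ and $\|y_J-x_J\|_{Q_J}\le\frac16$. All tracker steps are therefore legal, and Lemma 2.1 applies with $L=2$.

Since $\mathbb E_\pi h_J=0$, the vector $\pi'$ is a probability distribution, and so $w_t\in\mathcal K$. Moreover,

$$\sum_J\pi'_Jy_J=\bar x+\frac1\lambda\mathbb E_\pi\big[h_J(x_J-\bar x)+Q_J^{-1}n\big]=\bar x+\frac{Sn}\lambda=y.$$

From $\pi'_J\le\frac54\pi_J$ and $\|y_J-c\|_2\le\frac{13}6R$, we get $\|w_t-y\|_2\le3R\,\pi(\mathcal B)$. The bound $\|\tilde g_t\|_2\le\|g_t\|_2$ follows as in item 2 of Lemma 4.1.

**One round.** Fix $u\in\mathcal K$ and set $\delta_t=(\langle g_t,w_t-u\rangle-\langle\tilde g_t,u_t-u\rangle)/(GR)$. Since $GRa\langle n,u_t-y\rangle=\langle g_t,y-u_t\rangle_+$, we have

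$$\delta_t\le3\pi(\mathcal B)+a\langle n,u-y\rangle.$$

For each $J\ni t$, we also have $\langle n,u-y\rangle=\langle n,u-x_J\rangle+h_J-n^\top Sn/\lambda$. Here $n^\top Sn=\mathbb E_\pi[q_J+h_J^2]$ and $\lambda\le16$. Therefore

$$\delta_t\le\big[a\langle n,u-x_J\rangle-\gamma aq_J+4\,\mathbb I\{J\in\mathcal B\}\big]+(X_J-\chi).\tag{7}$$

The bracket is at most the term $e(u)$ of the current step of tracker $J$. For $J\notin\mathcal B$, this follows from $a^2\le a$. For $J\in\mathcal B$, the bracket is at most $2+4=6$. By Lemma 2.1, the brackets sum to at most $O(d\log(\kappa T))$ over $t\in J$.

**The weights.** We have $|X_J|\le7$ and

$$\mathbb E_\pi X_J=\gamma a\,\mathbb E_\pi q_J-4\pi(\mathcal B),\qquad\mathbb E_\pi X_J^2\le3a\,\mathbb E_\pi[h_J^2+\gamma^2q_J]+48\pi(\mathcal B).$$

Hence $\mathbb E_\pi[X_J+\gamma X_J^2]\le\chi$. Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that $\mathbb E_\pi e^{\gamma X_J}\le e^{\gamma\chi}$.

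The total weight thus never increases, and every $W_J$ stays at most $2T$. Consequently $\sum_{t\in J}(X_J-\chi)\le\gamma^{-1}\log(2T)$. Summing (7) over $t\in J$ proves the regret bound.

Finally, Lemma 2.1 gives $2^{-T}R^2I\preceq S\preceq2R^2I$. The running time follows from Lemmas 2.1 and D.1. ∎

## D Computing Proximal Pairs

Write $\operatorname{cond}(\cdot)$ for the condition number of a positive definite matrix.

**Lemma D.1.** *Let $|\cdot|=\|\cdot\|_M$ and $C=\operatorname{cond}(M)\operatorname{cond}(S)$. A proximal pair for $(u,x,S,|\cdot|)$ can be computed exactly with $O(\log(2+\log C))$ linear solves.*

Wherever we use the lemma, $C\le T2^{T+1}$, so the cost is $O(d^\omega\log T)$.

**Proof.** For $s\ge0$ put

$$m(s)=(S/16+sM^{-1})^{-1}(u-x),\qquad\psi(s)=\|m(s)\|_{M^{-1}},\qquad y(s)=x+Sm(s)/16.$$

Then $u-y(s)=sM^{-1}m(s)$. Suppose that either $s=0$ and $\psi(0)\le2$, or $\psi(s)\in[1,2]$. With $k=\max\{1,\psi(s)\}$, the pair $(y(s),m(s)/k)$ satisfies Definition 4.1 for $\lambda=16/k$.

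It remains to find a suitable $s$ when $\psi(0)>2$. With $A=M^{1/2}SM^{1/2}/16$, we have

$$\psi(s)=\|(A+sI)^{-1}M^{1/2}(u-x)\|_2.$$

So $\psi$ is decreasing, $\psi(s/2)\le2\psi(s)$, and $\psi(s_0)<1$ for $s_0=\|u-x\|_M$. The least integer $j\ge1$ with $\psi(2^{-j}s_0)\ge1$ therefore gives a suitable $s=2^{-j}s_0$.

If $s_0\ge2\lambda_{\max}(A)$, then $j=1$. Otherwise $j\le2+\log_2\operatorname{cond}(A)\le2+\log_2C$, because $\psi(s)\ge\psi(0)/2>1$ whenever $s\le\lambda_{\min}(A)$. Doubling and then bisecting on the exponent finds $j$ with $O(\log(2+\log C))$ evaluations of $\psi$. ∎

## E Lower Bound (Proof of Proposition 4.1)

**The instances.** Let $N=k(d-1)$ and $Z=[-d^{-1/2},d^{-1/2}]^{d-1}$. Bisect $Z$ a total of $N$ times, cycling through the coordinates. This gives $2^N$ cubical cells with addresses $\xi\in\{0,1\}^N$. Let $z_\xi$ be the center of cell $\xi$. Let $Z_\xi$ be the concentric cube of half-side $\delta=2^{-k-1}d^{-1/2}$, which is half that of the cell. Define

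$$\mathcal K_\xi=\{\tfrac R2s(1,z):s\in[0,1],\ z\in Z_\xi\},$$

and define $\mathcal C\subseteq\mathbb B(0,R)$ in the same way from $Z$. The given point is $c=0$.

The set $\mathcal K_\xi$ contains the ball of radius $R\delta/16$ about $\frac R4(1,z_\xi)$. To see this, let $\|(e_1,e')\|_2\le\delta/8$ and $s=\frac12+e_1\in[\frac14,\frac34]$. Then

$$\big\|(z_\xi/2+e')/s-z_\xi\big\|_\infty=\|e'-e_1z_\xi\|_\infty/s\le\delta.$$

Hence the asphericity is at most $16/\delta=32\sqrt d\,2^k\le\kappa$.

Every loss equals $f(x)=\frac G{4R}(x_1-R)^2$, which is $G$-Lipschitz and $\frac1{2GR}$-exp-concave on $\mathbb B(0,R)$. It does not depend on $\xi$. Playing $0$ incurs regret $\frac3{16}GR$, and no round has negative regret against the minimizer.

**The oracle.** A query at $0$ or outside $\mathcal C$ is answered independently of $\xi$. Any other query $x=(x_1,x')$ has $x_1>0$. Assign it, by a fixed rule, the address $\xi(x)$ of a cell containing $z=x'/x_1$. If $\xi(x)=\xi$, use any fixed valid oracle for $\mathcal K_\xi$.

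Otherwise, let the first disagreement occur at the bisection $z_i=\theta$. By symmetry, assume that $z_i\ge\theta$ and that cell $\xi$ lies on the other side. The linear form $(u_1,u')\mapsto u'_i-(\theta-\delta)u_1$ is positive at $x$ and nonpositive on $\mathcal K_\xi$, and the oracle returns it. This answer depends on $\xi$ only through the bits up to the first disagreement.

**Counting disclosed bits.** Draw $\xi$ uniformly, and treat each play as an additional query. At each query in $\mathcal C\setminus\{0\}$, disclose the bits of $\xi$ up to the first disagreement with $\xi(x)$, or all of them if there is none. Given the disclosed bits and the algorithm's randomness, the remaining bits are uniform. Each query thus discloses at most $2$ new bits in expectation.

After $T_0$ rounds, the expected number of disclosed bits is at most $4T_0\le N/2$. Any feasible play other than $0$ discloses all $N$ bits. By Markov's inequality, with probability at least $\frac12$ the algorithm plays $0$ throughout the first $\min\{T,T_0\}$ rounds. The expected regret, averaged over $\xi$, is therefore at least $\frac3{32}GR\min\{T,T_0\}$, and some fixed $\xi$ attains this bound. ∎
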